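# EMPIRICAL LIKELIHOOD FOR STEADY-STATE SIMULATION: A SHARP TRADE-OFF BETWEEN GEOMETRIC ERGODICITY AND PROGRAM COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study confidence intervals for long-horizon and steady-state simulation under nonparametric input uncertainty. We assume that the simulated chain is geometrically ergodic under the true inputs, that the one-step growth factor of its Lyapunov function is square integrable, and that the influence function is non-degenerate. We prove that the empirical likelihood interval with one degree of freedom and the percentile bootstrap are asymptotically exact whenever the transition, the output and the Lyapunov function are computed by a bounded number of arithmetic operations, exponentials and comparisons. The guarantee is uniform over horizons, including the steady state. It needs no continuity, contraction or regeneration, and no ergodicity of the chain driven by the data. More generally, suppose that the true chain forgets its initial state at rate $\beta^k$ and that its $k$-step outputs have pseudo-dimension $O(\Lambda^k)$. The guarantee holds if $\Lambda\beta^2<1$, and the coverage of empirical likelihood can tend to zero if $\Lambda\beta^2>1$.

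## 1 INTRODUCTION

When the input distributions of a simulation are known only through data, a common practice is to drive the simulation with draws from those data. The resulting error is then quantified by a confidence interval (CI), obtained from the bootstrap (Barton and Schruben 2001) or from the empirical likelihood (EL) optimizations of Lam and Qian (2016). The guarantees for the latter, including those in Lam and Qian (2017), keep the run length fixed as the data size grows. Steady-state simulation operates in the opposite regime, where a single run reuses every observation many times.

This paper asks whether the same intervals remain valid in that regime. The difficulty is that an empirical distribution is not a small perturbation of a continuous one in total variation. The data-driven transition kernel is typically singular with respect to the true kernel at every sample size, and it loses the density arguments that make the true chain ergodic. In fact validity can fail. We give a rapidly mixing simulator with one register whose steady-state mean is $1/2$ and whose EL interval is the single point $1$ with probability tending to one.

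Earlier work handles this difficulty through additional structure. Perturbation theory for Markov chains uses closeness of the kernels in a strong norm, or contraction in a Wasserstein distance (Kartashov 1996, Rudolf and Schweizer 2018). Plug-in limit theorems are known for particular models, such as the single-server queue (Pitts 1994) and perpetuities (Grübel and Pitts 2000). Results for general functionals take differentiability as a hypothesis (Duchi, Glynn, and Namkoong 2021, Lam and Qian 2022). One can also change the procedure, by smoothing the empirical distribution (Franke et al. 2002) or by using U-statistics of slowly growing order (Schick and Wefelmeyer 2004). Closest to our setting is the preprint *Statistical Inference for Markov Chains with Known Structure* (2027). It studies nonparametric input uncertainty for infinite-horizon measures and shows that the data-driven chain can be transient when the true chain is stable.

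Our main contribution is a condition that can be read off the simulation code. It limits the combinatorial complexity of the dependence of future outputs on the initial state. Under geometric ergodicity of the true chain, a second-moment bound and non-degeneracy, it makes the unmodified EL and bootstrap intervals asymptotically exact uniformly over horizons. It holds for every program that performs boundedly many arithmetic operations, exponentials, comparisons and list operations per step, however discontinuous or chaotic the program is. We also show that the exponential threshold in the condition is sharp. Under higher moment assumptions we obtain a joint limit theorem for the input error and the simulation error of one long run.

The proofs combine known tools. Analyzing a possibly non-ergodic approximation through the Poisson equation of the true chain is an idea used by Mattingly, Stuart, and Tretyakov (2010). Ng and Jordan (2000) used the pseudo-dimension of a simulator for policy search. Our second-order maximal inequality follows the method of Nolan and Pollard (1987).

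Section 2 states the guarantees and Section 3 proves them. Section 4 gives examples and the matching counterexamples, and Section 5 concludes.

## 2 CONFIDENCE INTERVALS FOR ARBITRARY HORIZONS

The simulation is a recursion

$$Y_{t+1}=\varphi(Y_t,\xi_{t+1}),\qquad Y_0=y_0,$$

with a real output function $f$. The $\xi_t$ are i.i.d. copies of $\xi=(X_1,\dots,X_m,U)$, whose components are independent. Each $X_i$ has an unknown distribution $P_i$, and $U$ collects random numbers with a known distribution. All spaces are standard Borel and all maps are measurable.

For each $y$, the map $\varphi(y,\cdot)$ uses at most one of $X_1,\dots,X_m$, and the choice may depend on $y$. An event that needs several variates is split into several steps. Since splitting can create periodicity, we allow the state space to consist of $p\ge1$ *phases*, which $\varphi$ visits cyclically whatever the value of $\xi$.

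We observe independent i.i.d. samples $X_{i,1},\dots,X_{i,n_i}$ from each $P_i$. The model is fixed and $n=\min_i n_i\to\infty$. Let $\mathbb E_{\mathbf w}$ refer to the simulation in which $X_i$ equals $X_{i,j}$ with probability $w_{i,j}$. A *horizon* $c$ is either a probability vector $(c_t)_{t\ge0}$ or the symbol $\infty$, and

$$Z_c(\mathbf w)=\sum_t c_t\,\mathbb E_{\mathbf w}f(Y_t),\qquad Z_\infty(\mathbf w)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_{\mathbf w}f(Y_t).$$

This covers terminal values, averages after a warm-up, discounted rewards and the steady state. All results also hold with $\liminf$. We write $Z_c^*$ for the value under the true inputs.

Let $z$ be the $1-\alpha/2$ standard normal quantile, so that $z^2=\chi^2_{1,1-\alpha}$. The EL bounds of Lam and Qian (2016) are

$$\mathscr L_c=\inf_{\mathbf w\in\mathscr W}Z_c(\mathbf w),\qquad \mathscr U_c=\sup_{\mathbf w\in\mathscr W}Z_c(\mathbf w),\tag{1}$$

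$$\mathscr W=\Big\{\mathbf w>0:\ -2\sum_{i,j}\log(n_iw_{i,j})\le z^2,\ \ \sum_j w_{i,j}=1\text{ for all }i\Big\}.$$

### 2.1 Ergodicity and Complexity

Fix a function $V\ge1$. Write $\|g\|=\sup_y|g(y)|/V(y)$, and use the same notation for the induced operator norm. Let $Kg(y)=\mathbb E g(\varphi(y,\xi))$ be the true kernel.

**Assumption 1** (i) $|f|\le V$, and $V(\varphi(y,\xi))\le H(\xi)V(y)$ for all $y,\xi$, where $H\ge1$ and $\mathbb EH^2<\infty$.

(ii) Each phase $q$ carries a distribution $\pi_q$ with $\pi_qV<\infty$. With $\Pi g(y)=\pi_qg$ for $y$ in phase $q$, there are $C_0\ge1$ and $\beta\in(0,1)$ such that $\|K^k(I-\Pi)\|\le C_0\beta^k$ for all $k\ge0$.

For $p=1$, part (ii) is the usual $V$-uniform ergodicity (Meyn and Tweedie 2009). A uniformly ergodic chain with $|f|\le1$ satisfies the assumption with $V=H=1$. We write $\pi=p^{-1}\sum_q\pi_q$, so that $Z^*_\infty=\pi f$.

Let $\varphi_k(y;\xi_1,\dots,\xi_k)$ be the state after $k$ steps from $y$. For $F\in\{f,V\}$ consider the functions

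$$h_y(\xi_1,\dots,\xi_k)=F(\varphi_k(y;\xi_1,\dots,\xi_k))/V(y),\tag{2}$$

indexed by the initial state $y$. Let $d_k\ge1$ bound the pseudo-dimensions of both classes. The pseudo-dimension is the Vapnik–Chervonenkis (VC) dimension of the subgraphs.

**Assumption 2** $\sum_{k\ge1}\beta^k\sqrt{k\,d_k}<\infty$.

In particular, Assumption 2 holds if $d_k=O(\Lambda^k)$ with $\Lambda\beta^2<1$. Neither assumption refers to the data-driven chain.

### 2.2 Statistical Guarantees

Define the operators

$$A_{i,x}g(y)=\mathbb E[g(\varphi(y,\xi))\mid X_i=x]-Kg(y).$$

The influence functions are

$$G_{c,i}(x)=\sum_tc_t\sum_{k<t}(K^{t-1-k}A_{i,x}K^kf)(y_0),\qquad G_{\infty,i}(x)=\sum_{k\ge0}\pi A_{i,x}K^kf.$$

They have mean zero under $P_i$. The input variance is $\sigma_c^2=\sum_i\mathrm{Var}(G_{c,i}(X_i))/n_i$.

**Theorem 1** Under Assumptions 1 and 2,

$$\sup_c\ \sup_{\mathbf w\in\mathscr W}\Big|Z_c(\mathbf w)-Z_c^*-\sum_{i,j}w_{i,j}G_{c,i}(X_{i,j})\Big|=o_p(n^{-1/2}),$$

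where the first supremum includes $c=\infty$. If $\sum_kk^2\beta^kd_k<\infty$, the left side is $O_p(1/n)$. Both statements remain true if $\mathscr W$ is replaced by the frequency vector of a bootstrap resample, with probabilities taken over the data and the resample.

**Theorem 2** Let Assumptions 1 and 2 hold. Let the horizon $c$ be $\infty$, or vary with the sample sizes in any deterministic way, subject to $\liminf n\sigma_c^2>0$. Put $\zeta=\sum_{i,j}G_{c,i}(X_{i,j})/n_i$. Then

$$\mathscr L_c=Z_c^*+\zeta-z\sigma_c+o_p(\sigma_c),\qquad \mathscr U_c=Z_c^*+\zeta+z\sigma_c+o_p(\sigma_c),$$

and $P(\mathscr L_c\le Z_c^*\le\mathscr U_c)\to1-\alpha$. The same conclusions hold for the $\alpha/2$ and $1-\alpha/2$ quantiles of the bootstrap distribution of $Z_c$.

A continuous-time average is a ratio of two steady-state means per step. The linear term in Theorem 1 is uniformly $O_p(n^{-1/2})$. A Taylor expansion therefore carries both theorems over to such a ratio, provided that both outputs satisfy the assumptions, the denominator is nonzero and the ratio has non-degenerate input variance.

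Theorem 2 treats $Z_c(\mathbf w)$ as exactly evaluated. The next result accounts for the noise of a finite run. Put $\Gamma=\sum_{k\ge0}K^k(I-\Pi)$, and let $\varsigma^2=\pi[(\Gamma f)^2-(K\Gamma f)^2]$ be the time-average variance constant of the true chain.

**Theorem 3** Let Assumptions 1 and 2 hold. Suppose that Assumption 1 also holds for $(V^2,H^2)$ and $(V^3,H^3)$, possibly with other constants, and that $\varsigma>0$. Choose $\mathbf w\in\mathscr W$ as any function of the data, and let $\bar f_R=R^{-1}\sum_{t<R}f(Y_t)$ come from one run under $\mathbf w$. As $n,R\to\infty$ at arbitrary relative rates,

$$\bar f_R=Z_\infty(\mathbf w)+\varsigma N_R/\sqrt R+o_p(n^{-1/2}+R^{-1/2}),$$

where the conditional law of $N_R$ given the data converges in probability to $N(0,1)$. In particular, for uniform weights and $\liminf n\sigma_\infty^2>0$,

$$\frac{\bar f_R-Z^*_\infty}{\sqrt{\sigma_\infty^2+\varsigma^2/R}}\Rightarrow N(0,1).$$

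The last display is a nonparametric steady-state version of the variance decomposition of Cheng and Holland (1997).

### 2.3 Simulation Programs

Call a simulator *elementary* if it has the following form.

- The state consists of finitely many real registers and finitely many stacks or first-in-first-out lists of reals. The lists may have unbounded length.
- Each of $\varphi$, $f$ and $V$ is computed in a bounded number of operations. The operations allowed are $+,-,\times,/,\exp$, branching on a comparison, and pushing, popping or testing a list for emptiness.
- The program reads $\xi$ through finitely many real features, which can be arbitrary measurable functions of $\xi$.

Thus only operations involving the state are restricted. Random variate generation is not.

**Proposition 1** An elementary simulator has $d_k=O(k^4)$. If it satisfies Assumption 1, then Assumption 2 holds and the remainder in Theorem 1 is $O_p(1/n)$.

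*Proof.* We use Theorem 8.14 of Anthony and Bartlett (1999), which builds on Goldberg and Jerrum (1995) and Karpinski and Macintyre (1997). It states that a class of sets with $d$ real parameters has VC dimension $O(d^2t^2)$ if membership is decided by at most $t$ arithmetic operations, exponentials and comparisons.

Membership in the subgraph of (2) is decided by $O(k)$ operations. These read only the registers and the first $O(k)$ accessible entries of each initial list. Take those values and the initial list lengths as the parameters. Along each branch of the computation the preceding pushes and pops are known. A list operation therefore needs only a comparison of an initial length with a known integer. Hence $d=O(k)$ and $t=O(k)$. □

## 3 PROOFS OF THE GUARANTEES

Constants $C$ depend only on the model and on $\alpha$. We index observations by $a=(i,j)$, write $A_a=A_{i,X_{i,j}}$, and denote the Euclidean norm by $|\cdot|$. Put $\mu=\mathbb EH$, $M_i(x)=\mathbb E[H\mid X_i=x]+\mu$ and $M_a=M_i(X_{i,j})$.

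The operators $A_a$ are independent and centered, with $\|A_a\|\le M_a$ and $\mathbb EM_a^2\le C$. They annihilate functions of the phase, such as $K^k\Pi g$. Therefore

$$\|A_aK^k\|\le C_0\beta^kM_a.\tag{3}$$

For any vector $v$ let $D_v=\sum_av_aA_a$. Since each step uses at most one input, the data-driven kernel is exactly

$$K_{\mathbf w}=K+D_{\mathbf w}.$$

The norm of $D_{\mathbf w}$ need not tend to zero. We show instead that $D_{\mathbf w}$ is small on the functions that occur in a second-order expansion, uniformly over all initial states. This uniformity replaces ergodicity of $K_{\mathbf w}$.

### 3.1 Maximal Inequalities

We use three standard facts (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.2.4 and Lemma 2.3.6; Nolan and Pollard 1987).

- **Covering.** Let a class have pseudo-dimension at most $d$, where $d\ge1$, and envelope $\bar H$. For every finite measure $\nu$ and $0<\epsilon\le1$, it is covered by $(C/\epsilon)^{Cd}$ balls of $L^1(\nu)$-radius $\epsilon\int\bar H\,d\nu$.
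- **Symmetrization.** The $L^1$ or $L^2$ norm of the supremum of a sum of independent centered processes is at most twice that of the same sum with independent random signs.
- **Chaining.** Let a set of coefficient arrays lie in the Euclidean ball of radius $\varrho$ about the origin. Suppose its log covering number at radius $\epsilon\varrho$ is at most $L\log(2/\epsilon)$, where $L\ge1$. Then the supremum of the associated linear forms in random signs has $L^2$ norm at most $C\varrho\sqrt L$. The supremum of the associated bilinear forms in two independent sign vectors has mean at most $C\varrho L$.

**Lemma 1** Consider the class (2) for $r$ steps, with envelope $\bar H=\prod_{t\le r}H(\xi_t)$. Let $\nu_l$ be finitely many signed measures, and let $B_l\ge\int\bar H\,d|\nu_l|$. For $0<\epsilon\le1$, the vectors $(\int h_y\,d\nu_l)_l$ are covered by $(C/\epsilon)^{Cd_r}$ Euclidean balls of radius $\epsilon|B|$.

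*Proof.* We have $\int|h_y-h_{y'}|\,d|\nu_l|\le2B_l$. Hence the squared distance between the vectors for $y$ and $y'$ is at most $\int|h_y-h_{y'}|\,d\nu$, where $\nu=2\sum_lB_l|\nu_l|$. Since $\int\bar H\,d\nu\le2|B|^2$, the covering bound with relative radius $\epsilon^2/2$ gives the claim. □

**Lemma 2** Let $v\ge0$ be deterministic, let $j,k\ge0$, and put $r=j+k+2$. Write $uv$ for the coordinatewise product. Then

$$(\mathbb E\|D_vK^kF\|^2)^{1/2}\le C\beta^k\sqrt{(k+1)d_{k+1}}\,|v|\qquad(F\in\{f,V\}),\tag{4}$$

$$\mathbb E\|D_vK^jD_vK^kf\|+\mathbb E\sup_{|u|\le1}\|D_vK^jD_{uv}K^kf\|\le C\beta^{j+k}r\,d_r|v|^2.\tag{5}$$

*Proof.* Let $s^2=\sum_av_a^2M_a^2$, so that $\mathbb Es^2\le C|v|^2$.

For (4), symmetrize and condition on the data. By (3), the vectors $(v_aA_aK^kF(y)/V(y))_a$ lie in the ball of radius $\varrho=C_0\beta^ks$. They have the form in Lemma 1, with $k+1$ steps and $B_a=v_aM_a\mu^k$. Since $|B|/\varrho\le(\mu/\beta)^k$, their log covering number at radius $\epsilon\varrho$ is at most $C(k+1)d_{k+1}\log(2/\epsilon)$. Chaining gives (4).

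For the first term of (5), expand

$$D_vK^jD_vK^kf=\sum_{a,b}v_av_bA_aK^jA_bK^kf.$$

By (3), the terms with $a=b$ have total norm at most $C_0^2\beta^{j+k}s^2$. The remaining sum is four times the average, over a uniformly random subset $\mathscr B$ of the indices, of the sum over $a\notin\mathscr B$ and $b\in\mathscr B$.

Fix $\mathscr B$. Symmetrize conditionally in $a$ and then in $b$. This gives a bilinear form in signs with coefficients $v_av_bA_aK^jA_bK^kf(y)/V(y)$. These arrays lie in the ball of radius $C_0^2\beta^{j+k}s^2$. They have the form in Lemma 1, with $r$ steps and $B_{ab}=v_av_bM_aM_b\mu^{j+k}$. Chaining with $L=Cr\,d_r$ bounds the first term.

For the second term of (5), the diagonal is bounded as before. By Cauchy–Schwarz, the off-diagonal part is at most

$$\Big(\sum_bv_b^2\,\Big\|\sum_{a\ne b}v_aA_aK^jA_bK^kf\Big\|^2\Big)^{1/2}$$

for every $|u|\le1$. Condition on observation $b$ and repeat the proof of (4), now with $r$ steps and $B_a=v_aM_aM_b\mu^{j+k}$. The conditional mean of the squared norm is at most $C\beta^{2(j+k)}r\,d_rM_b^2|v|^2$. Summing over $b$ and applying Jensen's inequality completes the proof. □

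### 3.2 Linearization

The next lemma is a deterministic form of the usual EL expansion (Owen 2001). Parametrize $\mathscr W$ by $u_{i,j}=n_iw_{i,j}-1$.

**Lemma 3** On $\mathscr W$ we have $|u|\le z+z^2$. If $\sum_jg_{i,j}=0$ for every $i$, then

$$\Big|\max_{\mathscr W}\langle g,u\rangle-z|g|\Big|\le C|g|_\infty.$$

*Proof.* The constraints are $\sum_ju_{i,j}=0$ and $2\sum_a(u_a-\log(1+u_a))\le z^2$. For $x>-1$ we have $2(x-\log(1+x))\ge x^2/(1+|x|)$. This gives $|u|^2\le z^2(1+|u|)$, and hence the first claim. With Cauchy–Schwarz it also gives

$$\langle g,u\rangle\le z\Big(\sum_ag_a^2(1+|u_a|)\Big)^{1/2}\le z|g|+\tfrac12z|u|\,|g|_\infty.$$

Conversely, for $g\ne0$ take $u=zg/(|g|+z|g|_\infty)$, so that $|u|=z(1-|u|_\infty)$. This point is feasible because $2(x-\log(1+x))\le x^2/(1-|x|)$ for $|x|<1$. Its value is at least $z|g|-z^2|g|_\infty$. □

*Proof of Theorem 1.* Write $\mathbf w=v+uv$. For EL, $v_{i,j}=1/n_i$ and $|u|\le C$. For the bootstrap, $v$ is the frequency vector and $u=0$. In both cases $v$ is independent of the data and $\mathbb E|v|^2\le2m/n$, so Lemma 2 applies conditionally on $v$. Put $D=D_{\mathbf w}$. All suprema below are over the admissible $\mathbf w$.

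*Step 1: the second-order terms.* With $s$ as above, (3) gives

$$\|D_{uv}K^j\|\le C\beta^js,\qquad \|DK^j\|\le C\beta^js_1,\tag{6}$$

where $s=O_p(n^{-1/2})$ and $s_1=s+\sum_av_aM_a=O_p(1)$. Define

$$e_k=\sup\|DK^kf\|,\qquad e_{jk}=\sup\|DK^jDK^kf\|,\qquad\Delta=\sum_{j,k\ge0}e_{jk}.$$

By (4) and (6), $\mathbb Ee_k\le C\beta^k\sqrt{(k+1)d_{k+1}/n}$, and the same bound holds with $V$ in place of $f$. Assumption 2 gives $\sum_ke_k=O_p(n^{-1/2})$.

We bound $e_{jk}$ in two ways:

$$e_{jk}\le C\beta^js_1e_k,\qquad e_{jk}\le e'_{jk}+C\beta^js\,e_k.\tag{7}$$

Here $e'_{jk}=\sup\|D_vK^jDK^kf\|$, whose mean is at most $C\beta^{j+k}r\,d_r/n$ by (5).

Fix $J$. By the second bound in (7), the terms of $\Delta$ with $j+k\le J$ sum to $O_p(1/n)$. By the first bound, the other terms sum to at most $s_1$ times a variable with mean at most

$$Cn^{-1/2}\sum_{j+k>J}\beta^{j+k}\sqrt{(k+1)d_{k+1}}.$$

This series tends to zero as $J\to\infty$, so $\Delta=o_p(n^{-1/2})$. If $\sum_rr^2\beta^rd_r<\infty$, summing the second bound over all $j,k$ gives $\Delta=O_p(1/n)$.

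*Step 2: stability of the data-driven chain.* Choose $\ell$ with $C_0\beta^\ell\le1/4$, and let $C_1=\max_q\pi_qV$. Then $K^\ell V\le V/4+C_1$. We use the identity

$$K_{\mathbf w}^t-K^t=\sum_{k<t}K_{\mathbf w}^{t-1-k}DK^k.\tag{8}$$

By (6), $\sup\|K_{\mathbf w}\|=O_p(1)$. By Step 1, $\sup\|DK^kV\|=o_p(1)$ for each $k$. Apply (8) with $t=\ell$ to $V$. With probability tending to one,

$$K_{\mathbf w}^\ell V\le V/2+C_1\quad\text{for all admissible }\mathbf w.$$

Iterating this inequality gives

$$\sup_{\mathbf w}\sup_t\|K_{\mathbf w}^t\|=O_p(1).\tag{9}$$

On this event every $Z_c(\mathbf w)$ is well defined and finite. Its value off the event is immaterial.

*Step 3: the expansion.* Applying (8) twice,

$$K_{\mathbf w}^tf-K^tf-\sum_{k<t}K^{t-1-k}DK^kf=\sum_{j+k\le t-2}K_{\mathbf w}^{t-2-j-k}DK^jDK^kf.\tag{10}$$

By (9), the right side has norm at most $O_p(1)\Delta$, simultaneously for all $t$ and $\mathbf w$. Evaluating at $y_0$ and averaging with the weights $c_t$ proves the claim for every probability vector $c$.

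For $c=\infty$ take Cesàro averages. If $\|g\|<\infty$, the Cesàro averages of $K^tg(y_0)$ tend to $\pi g$, and $\sup_t\|K^t\|\le C_0+C_1$. By (3) and dominated convergence, the averaged linear term tends to $\sum_k\pi DK^kf=\sum_{i,j}w_{i,j}G_{\infty,i}(X_{i,j})$. The bound on (10) passes to the limit. □

### 3.3 Coverage

*Proof of Theorem 2.* By (3), $|G_{c,i}|\le CM_i$ for every $c$, and $M_i$ is square integrable. The Lindeberg condition follows, so $\zeta/\sigma_c\Rightarrow N(0,1)$.

Let $\bar G_i$ be the sample mean of $G_{c,i}$, and put $g_{i,j}=(G_{c,i}(X_{i,j})-\bar G_i)/n_i$. The common envelope gives $|g|_\infty=o_p(n^{-1/2})$. The weak law for uniformly integrable arrays gives $|g|^2=\sigma_c^2+o_p(1/n)$.

The linear term in Theorem 1 equals $\zeta+\langle g,u\rangle$. Lemma 3, applied to $g$ and to $-g$, yields the two expansions. The coverage statement follows from them.

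For the bootstrap, condition on the data. The linear term minus $\zeta$ is then a sum of independent centered variables, each bounded by $|g|_\infty$, with total variance $|g|^2$. After division by $\sigma_c$ it is conditionally asymptotically standard normal. The remainder is $o_p(\sigma_c)$ in joint probability, and hence also in conditional probability by Markov's inequality. The bootstrap quantiles therefore have the same expansions. □

### 3.4 Simulation Noise

*Proof of Theorem 3.* Cubing a class of functions preserves its pseudo-dimension. Step 2 therefore applies to $V^3$ and gives $\sup_t\mathbb E_{\mathbf w}V(Y_t)^3=O_p(1)$. Define the martingale

$$\mathscr M_R(g)=\sum_{t<R}\big(g(Y_{t+1})-K_{\mathbf w}g(Y_t)\big),$$

so that

$$\sum_{t<R}(I-K_{\mathbf w})g(Y_t)=\mathscr M_R(g)+g(Y_0)-g(Y_R).\tag{11}$$

If $|g|\le V$, this is $O_p(\sqrt R)$. If $|g|\le V^2$, the increments have bounded moments of order $3/2$, and Burkholder's inequality shows that it is $O_p(R^{2/3})$.

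From $(I-K)\Gamma=I-\Pi$ we obtain

$$f=\Pi f+\Pi D\Gamma f+D\Gamma D\Gamma f+(I-K_{\mathbf w})(\Gamma f+\Gamma D\Gamma f).$$

Since $D\Gamma=\sum_kDK^k$, we have $\|D\Gamma f\|=O_p(n^{-1/2})$ and $\|D\Gamma D\Gamma f\|\le\Delta$. The first two terms depend only on the phase, and their average along the run is $\pi f+\pi D\Gamma f+O_p(1/R)$. By (11) and Theorem 1, with $g=\Gamma f$,

$$\bar f_R=Z_\infty(\mathbf w)+\mathscr M_R(g)/R+o_p(n^{-1/2}+R^{-1/2}).$$

It remains to find the limiting variance of $\mathscr M_R(g)$. Write $\|\cdot\|_2$ for the norm with weight $V^2$, and let $\psi=g^2-(Kg)^2$. The conditional variance of an increment is

$$K_{\mathbf w}g^2-(K_{\mathbf w}g)^2=\Pi\psi+(I-K_{\mathbf w})(\Gamma\psi-g^2)+D\Gamma\psi+\big[(Kg)^2-(K_{\mathbf w}g)^2\big].$$

Along the run, the first term averages to $\varsigma^2+o(1)$ and the second to $o_p(1)$ by (11). The bracket has $\|\cdot\|_2$-norm $o_p(1)$, because $\|Dg\|=o_p(1)$.

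We claim that $\|D\Gamma\psi\|_2=o_p(1)$ as well. In this norm, $\psi$ is a limit of linear combinations of functions $\chi$, $\chi K^kf$ and $(K^jf)(K^kf)$, where $\chi$ is the indicator of a phase. By (6) for $V^2$, it suffices to show that $\|D_vK^l\psi'\|_2=o_p(1)$ for each $l$ and each such function $\psi'$. For the first type the expression vanishes, and for the second it follows from (4).

For the third type, $A_aK^l\psi'(y)/V(y)^2$ is an integral of a product $h_yh'_y$ of two functions of the form (2). The two paths share their first $l+1$ steps and then continue independently. With $\bar H,\bar H'$ the two envelopes,

$$|h_yh'_y-h_{y'}h'_{y'}|\le\bar H'|h_y-h_{y'}|+\bar H|h'_y-h'_{y'}|.$$

Applying the covering bound to the measures $\bar H'\nu$ and $\bar H\nu$ shows that the product class has polynomial $L^1$ covering numbers relative to $\bar H\bar H'$. The proofs of Lemma 1 and (4), with $M_a$ defined from $H^2$, now give a bound $O_p(n^{-1/2})$. This proves the claim.

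Thus the averaged conditional variances tend to $\varsigma^2$, and the third-moment bound gives the Lindeberg condition. These convergences hold in joint probability. Every subsequence therefore has a further subsequence along which they hold conditionally, for almost all data. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) applies to $N_R=\mathscr M_R(g)/(\varsigma\sqrt R)$. Since the convergence is conditional, $N_R$ is asymptotically independent of $\zeta/\sigma_\infty$, which gives the last assertion. □

## 4 EXAMPLES AND COUNTEREXAMPLES

### 4.1 Models Covered by the Guarantees

Consider first the single-server queue of Lam and Qian (2016), with general service times $S$ and interarrival times $A$. The Lindley recursion has two phases: add $S$, then subtract $A$ and take the positive part. Suppose that $\mathbb ES<\mathbb EA$ and that $S$ has a finite exponential moment.

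For small $\theta>0$, take $V=e^{\theta y}$ and $H=e^{\theta S}$. The two-step chain is aperiodic, satisfies a geometric drift inequality, and has bounded intervals as small sets. Assumption 1 follows from Meyn and Tweedie (2009, Theorem 16.0.1), for $V^2$ and $V^3$ as well. The simulator is elementary, so waiting-time tail probabilities and moments are covered at every horizon, subject to non-degeneracy.

The next example has no useful pathwise structure. Let

$$Y_{t+1}=\Phi(Y_t)+X_{t+1}\quad\text{in }\mathbb R^d,$$

where $\Phi$ is any elementary program with $|\Phi(y)|_1\le\lambda|y|_1+b$ and $\lambda<1$. On bounded sets $\Phi$ may be discontinuous and expanding. Suppose that $X$ has finite variance and a density bounded away from zero on compact sets. The same drift theorem gives Assumption 1 with $V=1+|y|_1$ and $H=1+b+|X|_1$. Theorems 1 and 2 apply to every elementary output with $|f|\le V$, subject to non-degeneracy in Theorem 2. Yet $K_{\mathbf w}(y,\cdot)$ and $K(y,\cdot)$ are mutually singular for all $y$, $\mathbf w$ and $n$.

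### 4.2 Sharpness of the Complexity Condition

**Theorem 4** There are simulators with $m=p=1$, $V=H=1$ and $\mathrm{Var}(G_{\infty,1}(X))>0$ that satisfy Assumption 1 and have the following properties.

(a) The simulator is elementary except for one evaluation of the sine function. Its steady-state mean is $1/2$, and $\mathscr L_\infty=\mathscr U_\infty=1$ with probability $1-2^{-n}$.

(b) For any given $\beta\in(0,1)$ and $\Lambda>\beta^{-2}$, Assumption 1 holds with rate $\beta$, $d_k=O(\Lambda^k)$, and $P(\mathscr L_\infty\le Z^*_\infty\le\mathscr U_\infty)\to0$.

*Proof.* (a) Let $X$ be uniform on $[0,2\pi]$. Let the state be an integer $y\ge0$, with $y_0=0$ and $f(y)=\mathbf 1\{y\ge1\}$. The state stays put if $\sin((y+1)X)>0$. Otherwise it is redrawn from $\nu(y)=2^{-y-1}$ using $U$. Then $K=(I+\Pi)/2$ with stationary law $\nu$, so Assumption 1 holds with $\beta=1/2$ and $Z_\infty^*=1/2$. The influence function is

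$$G_{\infty,1}(x)=2\sum_y\nu(y)\big(f(y)-\tfrac12\big)\big(\mathbf 1\{\sin((y+1)x)>0\}-\tfrac12\big).$$

It is nonzero, because only the term $y=0$ is correlated with $\sin X$.

Almost surely, $1$ and the observations divided by $2\pi$ are rationally independent. By Kronecker's theorem, some $y\ge1$ satisfies $\sin((y+1)X_{1,j})>0$ for all $j$. This state is absorbing for every $\mathbf w$. With probability $1-2^{-n}$, state $0$ is not absorbing for any $\mathbf w\in\mathscr W$. The chain is then eventually absorbed in a positive state, so $Z_\infty(\mathbf w)=1$ throughout $\mathscr W$.

(b) *Construction.* For $k\ge1$ put $N_k=2^{\lceil\Lambda^k\rceil}$ and $\delta_k=\beta2^{-k-1}$. An input is an array of independent bits $X(k,\theta)$, $1\le\theta\le N_k$, with means $\delta_k$. The state consists of registers $\theta_k\in\{0,\dots,N_k\}$, bits $b_k$, and an age $\tau\ge1$. The output is $f=b_\tau$. One step proceeds as follows.

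1. A register with $\theta_k\ge1$ is kept if $X(k,\theta_k)=1$. A register with $\theta_k=0$ is kept with probability $\delta_k$, using $U$.
2. Every other register is redrawn independently. Its new value is $0$ with probability $1/2$, and is uniform on $\{1,\dots,N_k\}$ otherwise.
3. With probability $\beta$ the age increases by one. Otherwise a *snapshot* is taken, which sets $\tau=1$ and $b_k=\mathbf 1\{\theta_k\ne0\}$ for all $k$.

*Ergodicity.* Under the true input, all registers are redrawn in a given step with probability at least $1-\sum_k\delta_k=1-\beta/2$, whatever the state. Two copies of the registers can therefore be coupled by time $t$ except with probability $(\beta/2)^t$. Use the same snapshot times in both copies. Conditioning on the last snapshot, the full states differ at time $t$ with probability at most

$$\beta^t+\sum_{k=1}^t(1-\beta)\beta^{k-1}(\beta/2)^{t-k+1}\le2\beta^t.$$

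This gives Assumption 1.

*Complexity.* If no snapshot occurs in $t$ steps, the output is the initial bit $b_{\tau+t}$. Otherwise the age at time $t$ is some $k\le t$ determined by the random numbers, and the output depends on the initial state only through $\theta_k$. The class (2) thus has at most $2\prod_{k\le t}(N_k+1)$ members, and $d_t=O(\Lambda^t)$.

*The steady state.* For an input law $Q$, let $r_{k,\theta}=Q(X(k,\theta)=1)$, and let $\bar r_k$ be its average over $\theta$. Register $k$ is a finite Markov chain. Its limiting probability of being nonzero is

$$z_k(Q)=\frac{a_k}{a_k+(1-\delta_k)^{-1}},\qquad a_k=\frac1{N_k}\sum_\theta\frac1{1-r_{k,\theta}},$$

with $z_k(Q)=1$ if some $r_{k,\theta}=1$. Snapshot times are independent of the registers, so

$$Z_\infty(Q)=\sum_k(1-\beta)\beta^{k-1}z_k(Q),\qquad Z_\infty^*=\tfrac12.$$

Jensen's inequality gives $a_k\ge1/(1-\bar r_k)$, and hence

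$$z_k(Q)\ge\frac{1-\delta_k}{2-\delta_k-\bar r_k}\ge\frac12-|\bar r_k-\delta_k|.\tag{12}$$

To check non-degeneracy, change the common mean of the bits $X(1,\theta)$ by $\epsilon$. This changes $Z_\infty$ by an amount of exact order $\epsilon$, and changes the kernel by $O(\epsilon)$ in norm. The right side of (10), applied to this perturbation, is $O(\epsilon^2)$. So the influence function cannot vanish.

*Failure of coverage.* Since $\Lambda>\beta^{-2}$, we can choose $\gamma$ with $\log(1/\beta)/\log\Lambda<\gamma<1/2$. Put $k_n=\lfloor\gamma\log n/\log(1/\beta)\rfloor$. Then $\beta^{k_n}\ge n^{-\gamma}$, and $\Lambda^{k_n}\ge n^{1+\epsilon_0}/\Lambda$ for some $\epsilon_0>0$.

The probability that no $\theta$ has $X(k_n,\theta)=1$ in all $n$ observations is at most $\exp(-N_{k_n}\delta_{k_n}^n)$. This tends to zero, because $\log(N_{k_n}\delta_{k_n}^n)\ge\Lambda^{k_n}\log2-Cn\log n\to\infty$. Hence, with probability tending to one, $z_{k_n}(\mathbf w)=1$ for every $\mathbf w$.

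For each $k$, $\bar r_k$ is a weighted mean of i.i.d. $[0,1]$-valued variables with mean $\delta_k$. Lemma 3 gives $\mathbb E\sup_{\mathscr W}|\bar r_k-\delta_k|\le C/\sqrt n$, uniformly in $k$. Using (12) for all $k\ne k_n$, we obtain

$$\mathscr L_\infty-Z_\infty^*\ge\tfrac12(1-\beta)n^{-\gamma}-O_p(n^{-1/2})$$

with probability tending to one. The right side is positive with probability tending to one. □

## 5 CONCLUSION

We have shown that the $\chi^2_1$-calibrated EL interval and the percentile bootstrap remain asymptotically exact when a simulation reuses its input data indefinitely. The conditions are geometric ergodicity of the true chain, a second-moment bound, non-degeneracy, and a complexity bound that every elementary simulator satisfies. The critical exponential growth rate of that complexity is $\beta^{-2}$.

The guarantees are asymptotic and concern a fixed model. They do not cover chains that mix only polynomially, such as queues with heavy-tailed service times. We have also not analyzed algorithms for solving (1) at an infinite horizon.
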